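\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Os}{O^{*}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Evaluating subgame perfect strategies in the linear slowdown arrival game is PSPACE-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sequential arrival game of Ravner, Haviv and Vu. Users with equal service demands join a processor sharing system with linear slowdown, in the order of their desired departure times. Each pays his travel time plus his squared deviation from the desired time. We prove that it is PSPACE-hard to compute, to polynomially many bits, the subgame perfect arrival time of a user given the arrival times of his predecessors. This holds for every choice of equilibrium. One game suffices for each input length, so unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no amount of preprocessing yields polynomial-size circuits for the equilibrium strategies. We also show, unconditionally, that along a line of histories an equilibrium strategy can need $2^{cN^{1/4}}$ monotone pieces, where $N$ is the number of users. The constructions use an exponentially small slowdown parameter, and histories that need not lie on the equilibrium path.
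\end{abstract}

\section{Introduction}\label{sec:intro}

A user who joins a shared facility is slowed down by those who come after him, so he must anticipate how they will react to his choice. Ravner, Haviv and Vu \cite{RHV} model this as an ordered arrival game in a processor sharing system with linear slowdown. They find the Subgame Perfect Nash Equilibria (SPNE) for two users. For larger populations they argue that backward induction is impractical, since arrivals and departures can be interleaved in exponentially many ways. This leaves open whether a better method exists. The game appears to have little room for a hard problem. There is one resource, every user chooses one number, and users differ only in their desired departure times, which also fix the order of play.

We show that backward induction in this game is nevertheless PSPACE-hard. The task we consider is the one that defines an SPNE: given the arrival times so far, find the next one. We measure running time against the binary length of the data and the number of bits of accuracy. For every language in PSPACE and every input length we construct a single game in which one user's strategy decides the language. The input is conveyed by shifting a fixed history in time. The dynamics and the cost function are exactly those of \cite{RHV}. The slowdown parameter is exponentially small, and we make no claim about the equilibrium path that starts from an empty system.

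Strategic timing of arrivals has been studied in transportation since Vickrey \cite{V}, and in queueing theory since Glazer and Hassin \cite{GH}. Linear slowdown was considered for a continuum of users by Mahmassani and Herman \cite{MH}, and it is a case of the bathtub model of urban traffic \cite{AB,Jin}. We borrow from the bathtub literature the use of cumulative distance as a clock. Ravner and Nazarathy \cite{RN} analyse the discrete dynamics and the centralized scheduling problem.

On the computational side, the closest results we know are those of Paes Leme, Syrgkanis and Tardos \cite{PST} for sequential scheduling on unrelated machines and general congestion games, and of Ismaili \cite{I} for sequential routing games. Their PSPACE-hardness proofs have many resources, or a network, in which to encode a formula. Our starting point is a multilevel $0$--$1$ program. Its hardness is a variant of the results of Jeroslow \cite{J}, combined with the digit encoding of Karp \cite{K}. The main work is to make users with identical convex preferences and continuous actions play this program on a single road, using only their desired departure times and the traffic already present.

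\section{Traffic model}\label{sec:model}

Each of $N$ users has to cover a unit distance. When $q$ users are present they all move at speed $\beta-\alpha(q-1)$, where $\alpha(N-1)<\beta$. The arrival times $a_i$ determine the departure times $d_i$ uniquely \cite{RN}. The desired departure times satisfy $d_1^*\le\dots\le d_N^*$, and user $i$ pays
\[
c_i=(d_i-d_i^*)^2+\gamma(d_i-a_i).
\]
Throughout the paper $\beta=\gamma=1$, so a game is specified by $\alpha$ and $\mathbf d^*$.

It is convenient to replace time by distance. Let
\[
f(q)=\frac{1}{1+\alpha-\alpha q}\quad(0\le q\le N),\qquad \varphi(q)=f(q+1)-f(q).
\]
Fix a reference time $s$. Consider a clock that shows $0$ at time $s$ and advances at rate $1/f(q)$ when $q$ users are present. Its reading at time $a_i$ is the \emph{position} $x_i$ of user $i$. He is present while the clock is in $[x_i,x_i+1)$. If $Q(x)$ is the number of these intervals that contain $x$, then
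\begin{equation}\label{eq:clock}
a_i=t(x_i),\qquad d_i=t(x_i+1),\qquad t(x)=s+\int_0^x f(Q(x'))\,dx'.
\end{equation}
Conversely, any ordered vector of positions defines a solution of the dynamics through \eqref{eq:clock}. Changing $s$ while keeping the positions fixed shifts all times by the same amount.

If $x_{i-1}\ge0$, then $x_i\mapsto a_i$ is an increasing bijection from $[x_{i-1},\infty)$ to $[a_{i-1},\infty)$ that depends only on the earlier users. We may then let user $i$ choose his position in place of his arrival time.

\section{Ordered arrival game}\label{sec:game}

The users move in the order $1,\dots,N$. User $i$ observes the \emph{history} $(a_1,\dots,a_{i-1})$ and chooses $a_i\ge a_{i-1}$. The first user may choose any real number.

\begin{definition}[\cite{RHV}]
An SPNE is a list of functions $b_1,\dots,b_N$ such that, at every history, $b_i(a_1,\dots,a_{i-1})$ minimizes the cost of user $i$ when the later users follow $b_{i+1},\dots,b_N$.
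\end{definition}

Our results concern all SPNE, so we first check that there is one.

\begin{proposition}
Every game has an SPNE.
\end{proposition}
\begin{proof}
We show that every subgame has one, by induction on the number of remaining users. Take the action of user $i$ to be $a_i-a_{i-1}$, or $a_1$ if $i=1$. Travel times lie in $[1,f(N)]$. Hence, if the earlier actions are bounded, action $0$ has bounded cost, while the cost tends to infinity with the absolute value of the action, uniformly in later play. We can therefore choose compact intervals containing $0$, one user after another, such that an action outside its interval is worse than $0$ whenever the earlier actions are inside theirs.

A finite-horizon game of perfect information with compact action intervals and continuous costs has a pure subgame perfect equilibrium \cite{H}. Apply this to the truncated game. After the first action outside the intervals, continue with an SPNE given by the induction hypothesis.
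\end{proof}

For a history $\mathbf a^0$, let $\mathbf a^0+s$ be the history in which every arrival is postponed by $s$.

\begin{theorem}\label{thm:main}
Let $\mathcal L\subseteq\{0,1\}^*$ be in PSPACE. In time polynomial in $k$ one can construct a game with $\beta=\gamma=1$, rational $\alpha<2^{-N}$ and rational $\mathbf d^*$, together with a user $i$, a rational history $\mathbf a^0$ for him, and rationals $a^-<a^+$, with the following property. For each $z\in\{0,1\}^k$ one can compute in polynomial time a rational $s(z)$ such that every SPNE satisfies
\[
b_i(\mathbf a^0+s(z))\ge a^+\ \text{ if }z\in\mathcal L,
\qquad
b_i(\mathbf a^0+s(z))\le a^-\ \text{ if }z\notin\mathcal L .
\]
\end{theorem}

\begin{corollary}
Let games, histories and accuracies be given by rationals in binary.
\begin{enumerate}
\item Given a game, a history for user $i$ and $\varepsilon>0$, it is PSPACE-hard to find a number within $\varepsilon$ of the action of user $i$ at that history in some SPNE.
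\item Suppose that every game has an SPNE that can be evaluated on $k$-bit histories, to accuracy $2^{-k}$, by Boolean circuits of size bounded by a fixed polynomial in $k$ and the length of the game. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Accuracy $(a^+-a^-)/3$ decides membership in $\mathcal L$, and this number has polynomially many bits. For the second part, note that the game depends only on the length of $z$.
\end{proof}

The next result needs no complexity assumption. In particular, it rules out piecewise-affine strategies with polynomially many pieces.

\begin{theorem}\label{thm:pieces}
There is a constant $c>0$ such that for infinitely many $N$ there are an $N$-user game with $\beta=\gamma=1$ and $\alpha<2^{-N}$, a user $i$ and a history $\mathbf a^0$ with the following property. In every SPNE, any partition of $\mathbb R$ into intervals on which $s\mapsto b_i(\mathbf a^0+s)$ is monotone has at least $2^{cN^{1/4}}$ members.
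\end{theorem}

Both theorems are proved in Section \ref{sec:general}, by simulating the finite game of the next section.

\section{A covering game}\label{sec:cover}

A \emph{covering game} has players $1,\dots,n$. Player $j$ has a positive integer weight $w_j$, an integer $r_j$, and a number $\lambda_j\in\mathbb Z+\frac12$. There is also an integer target $W$ with $1\le W\le\sum_jw_j$. The players choose bits $y_1,\dots,y_n$ in order. The bit $y_j$ must be \emph{legal}, meaning that
\[
\sum_{l\le j}w_ly_l+\sum_{l>j}w_l\ge W .
\]
Player $j$ maximizes
\[
\lambda_jy_j+\sum_{l>j}r_ly_l .
\]
The bit $1$ is always legal. When both bits are legal their payoffs differ by at least $\frac12$, so backward induction gives a unique equilibrium. Call $\mathbf y$ a \emph{solution} if $\sum_jw_jy_j=W$.

\begin{lemma}\label{lem:exact}
Let $r_j'\ge0$ be integers, $\lambda_j'\in\{-\frac32,\frac12\}$ and $\Gamma=3+\sum_jr'_j$. Put $r_j=r'_j-\Gamma w_j$ and $\lambda_j=\lambda'_j-\Gamma w_j$. From any initial segment of a solution, equilibrium play ends in a solution. Among the bits that keep a solution available, player $j$ chooses the one that maximizes $\lambda'_jy_j+\sum_{l>j}r'_ly_l$.
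\end{lemma}
\begin{proof}
Up to a term fixed by the earlier bits, the payoff of player $j$ is this expression minus $\Gamma\sum_{l=1}^nw_ly_l$. The expression varies by less than $\Gamma$. By backward induction, a bit that keeps a solution available leads to total weight $W$. Any other legal bit leads to total weight at least $W+1$, and is therefore worse.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $\mathcal L$ be in PSPACE. In time polynomial in $k$ one can construct $(\mathbf w,\mathbf r,\boldsymbol\lambda)$, and from $z\in\{0,1\}^k$ a target $W(z)$, such that player $1$ chooses $1$ exactly when $z\in\mathcal L$.
\end{proposition}
\begin{proof}
The construction of Stockmeyer and Meyer \cite{SM} gives, in time polynomial in $k$, an even $T$ and a Boolean circuit $\psi$ such that
\[
z\in\mathcal L\iff\forall\chi_1\exists\chi_2\cdots\forall\chi_{T-1}\exists\chi_T\ \psi(z,\chi)=1 .
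\]
Put $\psi_{T+1}=\psi$ and $\psi_i=1-\max_{\chi_i}\psi_{i+1}$. Then $\psi_1(z)=1$ exactly when $z\in\mathcal L$.

Introduce further bits $\sigma_1,\dots,\sigma_T$. Let $U=\psi(z,\chi)$ if they all vanish, and $U=T-i+2$ if $i$ is the first index with $\sigma_i=1$. Take a circuit of NAND gates that computes the binary digits of $U$ at distinct gates, and in which every input feeds some gate. Give each gate an output bit and a slack bit. The equation
\[
(\text{first input})+(\text{second input})+2\,(\text{output})+(\text{slack})=3
\]
determines both bits and forces the correct output. Its left side is at most $5$. Hence all these equations together are equivalent to their sum with multipliers $1,6,6^2,\dots$.

The players choose $\sigma_1,\chi_1,\dots,\sigma_T,\chi_T$ and then the gate bits. After the terms in $z$ are moved to the right, the summed equation reads $\sum_jw_jy_j=W(z)$, with positive weights that do not depend on $z$. Every choice of the first $2T$ bits extends to exactly one solution, and that solution is nonzero. In particular $1\le W(z)\le\sum_jw_j$.

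Apply Lemma \ref{lem:exact} with $r'=2^l$ for the $l$th binary digit of $U$ and $r'=0$ for the other bits. Take $\lambda'=-\frac32$ for the $\sigma_i$ and $\lambda'=\frac12$ for the other bits. Then the owner of $\chi_i$ maximizes the integer $U$, and the owner of $\sigma_i$ maximizes $U-\frac32\sigma_i$.

We claim that if $\sigma_1=\dots=\sigma_{i-1}=0$, then play from $\sigma_i$ onwards gives $U=T-i+1+\psi_i$. For $i=T+1$ this is the definition of $U$. Suppose it holds for $i+1$. Then $\sigma_i=0$ leads to $U=T-i+1-\psi_i$, while $\sigma_i=1$ is worth $T-i+\frac12$ to its owner. So he chooses $\sigma_i=\psi_i$, which proves the claim. In particular $\sigma_1=\psi_1(z)$.
\end{proof}

Adding unused gates makes $n$ as large as we wish.

\section{The general arrival game}\label{sec:general}

\begin{proposition}\label{prop:sim}
There is an absolute constant $n_0$ for which the following holds. From $(\mathbf w,\mathbf r,\boldsymbol\lambda)$ with $n\ge n_0$ players one can construct in polynomial time a rational game with $N=O(n^4)$ users and $\alpha<2^{-N}$, a user $i$, a history $\mathbf a^0$, and rationals $s_0>0$ and $a^-<a^+$. For every target $W$ and every SPNE, the action $b_i(\mathbf a^0+s_0(W-\frac12))$ is at least $a^+$ if player $1$ of the covering game chooses $1$, and at most $a^-$ otherwise.
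\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:pieces}]
Theorem \ref{thm:main} follows from Propositions \ref{prop:cover} and \ref{prop:sim}. For Theorem \ref{thm:pieces}, use Lemma \ref{lem:exact} with $w_j=2^{j-1}$, $r'_j=0$ and $\lambda'_j=\frac12$. Player $1$ then chooses the parity of $W$. As $W$ runs through $1,\dots,2^n-1$, the action in Proposition \ref{prop:sim} is alternately at least $a^+$ and at most $a^-$. An interval of monotonicity therefore contains at most two of these $2^n-1$ shifts.
\end{proof}

The rest of this section proves Proposition \ref{prop:sim}. We describe the game and then solve the relevant subgames from the last user to the first.

\subsection{Construction}

Define the counts
\[
H=2n+2,\quad L=2H+3,\quad m=2n+2+L,\quad K=m^3,\quad N=m+2(n+2)+2K(2n+1).
\]
Let $\Lambda=\lceil\max_j\max\{|r_j|,|\lambda_j|\}\rceil\ge1$ and $B=100n\,17^{2n}\Lambda$, and put
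\[
\theta_j=Bw_j,\qquad\omega_j=2\theta_j+r_j,\qquad\Omega=\sum_j\omega_j,\qquad
\alpha=\frac{2^{-N}}{\Omega},\qquad\eta=\frac{\alpha^3}{\Omega}.
\]
The target enters only through the reference time in \eqref{eq:clock}, which is
\[
s=\alpha\eta\Theta,\qquad\Theta=B(W-\tfrac12).
\]
Thus $s_0=\alpha\eta B$. Note that $0<\Theta<\sum_j\theta_j\le\Omega$, that $s\le\alpha^4$, and that $\alpha^4/\eta=2^{-N}$.

We write $\Os(x)$ for a quantity bounded by $x$ times a fixed polynomial in $N$, independent of the covering game. Since $\alpha<2^{-N}$, taking $n_0$ large makes $\Os(\alpha^c)$ as small as needed for any fixed $c>0$. Lipschitz constants refer to the maximum norm, and derivatives of Lipschitz functions are taken almost everywhere.

\paragraph{Users.}
Mark the \emph{sites} $p_l=l/(4H)\in(0,1)$, for $l=1,\dots,3H+3$. Every user is associated with a site.

The \emph{first wave} has one user with nominal position $p_l$ for each $l\le2H$. The first $2(n+2)$ of them are \emph{markers}. They are followed by \emph{chooser} $1$, a \emph{spacer}, chooser $2$, a spacer, and so on up to chooser $n$ and a spacer. The wave ends with the \emph{pair} $A,A'$, who move in this order and both have nominal position $p_{2H+1}$.

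The \emph{second wave} has users $h=1,\dots,L$.
\begin{itemize}
\item For $h\le H+1$ the nominal position is $1+p_{2h-1}$. The \emph{partner} of $h$ is the first-wave user at that site, namely $A$ when $h=H+1$. The $n+2$ users whose partners are markers are \emph{monitors}. The other $n+1$ are the \emph{escorts} of their partners.
\item For $h>H+1$ the nominal position is $1+p_{H+h}$. These users form the \emph{tail}.
\end{itemize}

Assign the interval $I=[0,\eta\omega_j]$ to chooser $j$, the interval $I=\{0\}$ to each spacer, and $I=[-\alpha^3,0]$ to the pair. For each of these $2n+1$ sites $p$, put $K$ \emph{wall users} at position $p-1+\min I$ and $K$ more at $p-1+\max I$.

The history consists of the wall users and of the markers at their nominal positions. By \eqref{eq:clock} it has the form $\mathbf a^0+s$. The other $m$ users are \emph{active}, and chooser $1$ is the next to move. The \emph{displacement} $X_i$ of a user in either wave is his position minus his nominal position. For second-wave user $h$ we also write $\xi_h$ for his displacement, and $X_{[h]}$ for that of his partner.

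\paragraph{Overlaps.}
Users $i$ and $j$ travel together over the distance $o_{ij}=(1-|x_i-x_j|)^+$. Suppose that $\|\mathbf X\|\le2\alpha^{1/3}$, so that only arrivals and departures at the same site can change order. For an active first-wave user $i$ with interval $I_i$,
\begin{equation}\label{eq:overlap}
\sum_{j\ne i}o_{ij}=\nu_iX_i+K\dist(X_i,I_i)+(X_i-\xi)^+
-\sum_{\substack{j\text{ later in the}\\\text{first wave}}}X_j
-\sum_{\substack{h\text{ at an}\\\text{earlier site}}}\xi_h+\cdots .
\end{equation}
Here $\xi$ is the displacement of the escort at his site, and that term is absent for a spacer. The omitted terms depend only on earlier users. The integer $\nu_i$ is obtained by counting:
\begin{itemize}
\item $+1$ for each later first-wave user and each second-wave user at an earlier site;
\item $-1$ for each earlier first-wave user and each wall user at a later site;
\item $-K$ for the walls at his own site.
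\end{itemize}
In particular $\nu_A=1-H-K$ and $\nu_{A'}=-1-H-K$.

\paragraph{Desired departure times.}
Let $\bar d_i$ be the departure time of user $i$ when $s=0$ and all displacements vanish, and let $D_i=d_i-\bar d_i$. For an active user we set $d_i^*=\bar d_i-(\mu_i-1)/2$, so that
\begin{equation}\label{eq:cost}
c_i=D_i^2+\mu_iD_i-a_i+\text{constant}.
\end{equation}
The numbers $\mu_i$ are as follows.
\begin{itemize}
\item For chooser $j$, $\mu=1+\alpha(\ell_j-\nu)$, where $\ell_j=(\theta_j+r_j-\lambda_j)/\omega_j-2$. For a spacer, $\mu=1-\alpha\nu$. In both cases $\nu$ is the user's coefficient in \eqref{eq:overlap}.
\item For both members of the pair,
\begin{equation}\label{eq:mupair}
\frac1\mu=1-\frac{G}{f(q_0)}-(n+1)\alpha^2,\qquad q_0=2H+K,\quad G=f(q_0+2)-f(H+2).
\end{equation}
\item For $h\le H$, $\mu_h=1-2\vartheta_h$. Here $\vartheta_h=\eta\theta_j$ for the escort of chooser $j$, and $\vartheta_h=0$ for every other second-wave user.
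\item For the escort of $A$, $\mu_{H+1}=1-\alpha/2$.
\item For the tail,
\[
\mu_h=\frac{f(h-1)\,\pi_{h+1}}{f(L-h)\,\pi_h},\qquad
\pi_h=f(0)+\sum_{l=h}^L\kappa_l,\qquad\kappa_l=\varphi(L-l)-\varphi(l-1).
\]
\end{itemize}
Users in the history have $d_i^*=0$. For an active user, $d_i^*$ equals his nominal position plus $1+\Os(\alpha)$, and $d_A^*=d_{A'}^*$. Hence the desired departure times are ordered as required. All data are rationals that can be computed in polynomial time without knowing $W$.

\paragraph{The idea.}
To first order, a user pays $\alpha$ for each unit of overlap. The walls therefore hold the first wave near its intervals. Measure displacements in units of $\eta$. If chooser $j$ is displaced by $u$, his escort is displaced by about $\min\{u,\theta_j\}$. The monitors react to the total displacement of the escorts, and the pair is tuned to bring that total to $\Theta$ when it can.

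The pair has two members but one escort, so earlier users feel its response twice. The net delay that chooser $j$ causes is therefore $u-2\min\{u,\theta_j\}$. This equals $0$ at $u=0$ and $r_j$ at $u=\omega_j$. The same response gives the chooser's own cost a local minimum at each of these points, and they represent his two bits.

\subsection{Bounding the displacements}

\begin{lemma}\label{lem:expand}
Let $\rho\le2\alpha^{1/3}$. On the box $\|\mathbf X\|\le\rho$, the cost of an active user is
\begin{equation}\label{eq:expand}
c_i=X_i^2+(\mu_i-1)X_i+\alpha\sum_{j\ne i}o_{ij}+E_i(\mathbf X),
\end{equation}
where $E_i$ is $\Os(\alpha^2+\alpha\rho)$-Lipschitz. Moreover, there is an absolute constant $C\ge1$ such that
\[
c_i-X_i^2-\alpha K\dist(X_i,I_i)
\]
is $Cm\alpha$-Lipschitz on the box, where $I_i=\mathbb R$ for the second wave.
\end{lemma}
\begin{proof}
For any function $g$, the integral of $g(Q)$ over $[0,x_i+1]$ or $[x_i,x_i+1]$ is $O(N\max|g|)$-Lipschitz in the positions. Take $g(q)=f(q)-1=\Os(\alpha)$. This shows that $D_i-X_i-s$ is $\Os(\alpha)$-Lipschitz, and it vanishes at $\mathbf X=0$. Next take $g(q)=f(q)-1-\alpha(q-1)=\Os(\alpha^2)$. This shows that $d_i-a_i-\alpha\sum_{j\ne i}o_{ij}$ is $\Os(\alpha^2)$-Lipschitz. Since $\mu_i-1=\Os(\alpha)$, substitution in $c_i=(D_i+(\mu_i-1)/2)^2+d_i-a_i$ gives \eqref{eq:expand}.

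For the last assertion, note that $E_i$ is $\alpha$-Lipschitz. In the first wave use \eqref{eq:overlap}: the coefficient $(\mu_i-1)/\alpha+\nu_i$ equals $\ell_j$ for a chooser, $0$ for a spacer and $\pm1+\Os(\alpha)$ for the pair, so it is bounded. A second-wave user meets no wall user, so he overlaps $O(m)$ others, and his $\mu_i-1$ is $O(m\alpha)$.
\end{proof}

Fix an arbitrary SPNE from now on. Let $X_i^\circ$ be the feasible displacement of user $i$ that is closest to zero, and let $e_i=|X_i-X_i^\circ|$. If $e_j\le\alpha^{1/3}$ for all earlier active users, then $X_i^\circ=0$, with the one exception $X_{A'}^\circ=X_A^+$.

\begin{lemma}\label{lem:local}
Suppose that $e_j\le\alpha^{1/3}$ for all active users before $i$. Then the equilibrium action of user $i$ has $e_i\le6Cm\alpha$. If he is in the first wave, then also $e_i\le\alpha/100$.
\end{lemma}
\begin{proof}
Whatever the later users do, \eqref{eq:clock} gives $c_i=1+X_i^2+\Os(\alpha)(1+X_i^2)$. We also have $X_i^2\ge(X_i^\circ)^2+e_i^2$. So an action with $e_i>\alpha^{1/3}$ is worse than $X_i^\circ$.

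Now use backward induction, with $e=6Cm\alpha$. Compare the plays that follow the equilibrium action and $X_i^\circ$. In both, all later users have $e_j\le e$. The two displacement vectors therefore lie in the box of radius $2\alpha^{1/3}$ and differ by at most $e_i+4e$. For a first-wave user, $\dist(X_i,I_i)-\dist(X_i^\circ,I_i)\ge e_i-\alpha^3$. Optimality and Lemma \ref{lem:expand} give
\begin{equation}\label{eq:compare}
e_i^2+\alpha K(e_i-\alpha^3)\le Cm\alpha\,(e_i+4e),
\end{equation}
where the term with $K$ is omitted for the second wave.

If $e_i>e$, the right side is at most $\frac56e_i^2$. Then $e_i^2\le6K\alpha^4$, a contradiction. Hence $e_i\le e$. In the first wave, \eqref{eq:compare} now gives $e_i\le\alpha^3+30C^2\alpha/m\le\alpha/100$.
\end{proof}

\subsection{The second wave}

A small reaction by a later user could in principle be exploited by the users before him. We have chosen $L$ so that monitors and the escorts of choosers have no influence on later decisions over the range in which they act. This lets us solve the second wave exactly.

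Let $Z$ be the difference between $t(3)$ and its value at $s=0$, $\mathbf X=0$. Small displacements do not change $\int_0^3Q$. So, as in Lemma \ref{lem:expand}, $Z-s$ is $\Os(\alpha^2)$-Lipschitz and vanishes at $\mathbf X=0$. Nobody arrives after the first second-wave departure, and $L-h$ users remain when user $h$ leaves. Subtracting $\int_{x_h+1}^3f(Q)$ from $t(3)$ gives
\begin{equation}\label{eq:D}
D_h=f(L-h)\,\xi_h-\sum_{l>h}\varphi(L-l)\,\xi_l+Z .
\end{equation}
Thus $D_h=\vartheta_h$ exactly when $\xi_h$ equals
\begin{equation}\label{eq:Xi}
\Xi_h=\frac{1}{f(L-h)}\Big(\vartheta_h-Z+\sum_{l>h}\varphi(L-l)\,\xi_l\Big).
\end{equation}
If user $h$ finds $q$ others on arrival, then
\begin{equation}\label{eq:partial}
\frac{\partial a_h}{\partial\xi_h}=f(q),\qquad
\frac{\partial Z}{\partial\xi_h}=\varphi(L-h)-\varphi(q).
\end{equation}

\begin{lemma}\label{lem:second}
Suppose that $e_j\le\alpha/100$ throughout the first wave. Then the equilibrium continuation satisfies
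\begin{equation}\label{eq:second}
\xi_h=\min\{X_{[h]},\Xi_h\}\ \ (h\le H),\qquad\xi_{H+1}=X_A,\qquad\xi_h=\Xi_h\ \ (h>H+1).
\end{equation}
It is a $1$-Lipschitz function of the first-wave displacements.
\end{lemma}
\begin{proof}
All first-wave displacements are at most $\alpha/50$ in absolute value. Let $J=[-6Cm\alpha,6Cm\alpha]$. We use backward induction on $h$, over all histories with $\xi_l\in J$ for $l<h$. By Lemma \ref{lem:local}, user $h$ and all later users act in $J$, so it suffices to minimize over $\xi_h\in J$.

By induction the later displacements satisfy their equations in \eqref{eq:second}. The right sides are $\Os(\alpha)$-Lipschitz in these displacements, and involve $\xi_h$ only through $Z$. Hence the solution is unique and $\Os(\alpha^2)$-Lipschitz in $\xi_h$. It is constant on any interval on which $\partial Z/\partial\xi_h=0$.

\emph{The tail.} Here $q=h-1$, so $\partial Z/\partial\xi_h=\kappa_h$. The equations $D_l=0$ for $l>h$ give $\xi_l=-Z/f(0)$, because the sum in \eqref{eq:D} telescopes. Taking these reactions into account,
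\[
D_h=f(L-h)\Big(\xi_h+\frac{Z}{f(0)}\Big),\qquad
\frac{dZ}{d\xi_h}=\frac{f(0)\,\kappa_h}{\pi_{h+1}},\qquad
\frac{dD_h}{d\xi_h}=\frac{f(L-h)\,\pi_h}{\pi_{h+1}}.
\]
By the choice of $\mu_h$, the term $\mu_hD_h-a_h$ in \eqref{eq:cost} is constant. The user therefore chooses $D_h=0$, which is attained at a point of size $\Os(\alpha^2)$, inside $J$.

\emph{Monitors and escorts.} If $\xi_h<X_{[h]}$, user $h$ finds $2H+2-2(h-1)$ first-wave users and $h-1$ second-wave users. So $q=L-h$. If $\xi_h>X_{[h]}$, then $q\le L-h-1$. By \eqref{eq:cost}, \eqref{eq:D} and \eqref{eq:partial},
\begin{equation}\label{eq:slope}
\frac{dc_h}{d\xi_h}=2\xi_h+\mu_h-1+\alpha(L-h-q)+\Os(\alpha^2).
\end{equation}
For $h=H+1$ this is negative to the left of $X_A$ and positive to its right. Hence $\xi_{H+1}=X_A$.

For $h\le H$, \eqref{eq:slope} is positive to the right of $X_{[h]}$. To the left of $X_{[h]}$ we have $\partial Z/\partial\xi_h=0$, so the later displacements, $Z$ and $\Xi_h$ are constant there. Both $D_h$ and $a_h$ then have slope $f(L-h)$, and the cost is $(D_h-\vartheta_h)^2$ plus a constant. Since $\Xi_h=\Os(\alpha^2)$, the unique minimizer is $\min\{X_{[h]},\Xi_h\}$.

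Finally, suppose that two first waves differ by $\delta$ and their continuations by $\delta'$. Then \eqref{eq:second} gives $\delta'\le\max\{\delta,\Os(\alpha)(\delta+\delta')\}$, so $\delta'\le\delta$.
\end{proof}

\begin{lemma}\label{lem:walls}
Let $i$ be an active first-wave user, and suppose that $e_j\le\alpha/100$ for all active users before him. Then his equilibrium action has $e_i\le2\alpha^3$.
\end{lemma}
\begin{proof}
Use backward induction within the first wave, with $e=2\alpha^3$. By Lemma \ref{lem:local}, the hypothesis persists after the equilibrium action, and it also persists after $X_i^\circ$. The two resulting first waves differ by at most $e_i+4e$. By Lemma \ref{lem:second}, so do the second waves. Thus \eqref{eq:compare} holds again, and $K(e_i-\alpha^3)\le Cm(e_i+8\alpha^3)$. As $K=m^3$, this implies $e_i\le2\alpha^3$.
\end{proof}

\subsection{The pair}

Call the choosers and spacers \emph{deciders}. For first-wave users put $u_i=X_i/\eta$. Then $|X_i|\le2\alpha^3$ means $|u_i|\le2\Omega$. Let
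\[
M=\sum_{j=1}^n\min\{u_{\text{chooser }j},\theta_j\}.
\]

Suppose that all first-wave displacements are at most $4\alpha^3$ in absolute value. Then \eqref{eq:Xi} and \eqref{eq:second} give $\xi_h=O(\alpha^3)$ for all $h$, and hence $\Xi_h=\vartheta_h+\Os(\alpha^4)$. Consequently
\begin{equation}\label{eq:escort}
\xi_h=\begin{cases}
\eta\min\{u_{\text{chooser }j},\theta_j\}+\Os(\alpha^4)&\text{for the escort of chooser }j,\\
\Os(\alpha^4)&\text{for monitors and the tail.}
\end{cases}
\end{equation}
Substitute this in \eqref{eq:Xi}, using $Z=s+\Os(\alpha^5)$ and $\varphi=\alpha+\Os(\alpha^2)$. For every monitor we obtain
\begin{equation}\label{eq:monitor}
\Xi_h=\alpha\eta\,\big(M+u_A-\Theta+\Os(2^{-N})\big).
\end{equation}
The same substitution controls derivatives. Every $\Xi_h$ is $\Os(\alpha)$-Lipschitz in the first wave, so every $\xi_h$ with $h\ne H+1$ is $\Os(\alpha)$-Lipschitz in $(X_A,X_{A'})$. Using \eqref{eq:Xi} again, with $\xi_{H+1}=X_A$, we find that
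\begin{equation}\label{eq:deriv}
\Xi_h-\alpha X_A\ \text{ is $\Os(\alpha^2)$-Lipschitz in }(X_A,X_{A'}),\qquad h\le H .
\end{equation}

\begin{lemma}\label{lem:pair}
If $|u_i|\le2\Omega$ for all deciders, then in the equilibrium continuation
\[
u_A=u_{A'}=\min\{0,\Theta-M\}+\Os(2^{-N}).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:walls} we may restrict attention to $|X_A|\le2\alpha^3$ and $X_A\le X_{A'}\le4\alpha^3$. There $D_A$ and $D_{A'}$ are $O(\alpha^3)$. Write $I=[-\alpha^3,0]$.

Consider $A'$ first. Outside $I$ the wall term, whose slope is $\pm\alpha K$, determines the sign of the derivative of his cost, by Lemmas \ref{lem:expand} and \ref{lem:second}. Inside $I$ he finds $q_0+1$ users on arrival, and $H+2$ users are present just before he leaves. So $a_{A'}$ has slope $f(q_0+1)$. By \eqref{eq:clock} and \eqref{eq:deriv}, $d_{A'}$ has slope
\[
f(H+2)-\varphi(q_0+1)-\sum_{h\le H}\varphi(L-h)\frac{d\xi_h}{dX_{A'}}=f(q_0+1)-G+\Os(\alpha^3).
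\]
Since $1/f(q_0)-1/f(q_0+1)=\alpha$, equations \eqref{eq:cost} and \eqref{eq:mupair} give
\[
\frac{dc_{A'}}{dX_{A'}}=\mu f(q_0+1)\big(\alpha G+(n+1)\alpha^2\big)+\Os(\alpha^3)>0 .
\]
Hence $X_{A'}=\max\{X_A,-\alpha^3\}$.

This reaction is $1$-Lipschitz, so the wall term also forces $X_A\in I$. Within $I$ the two users move together. They find $q_0$ users on arrival, and $H+2$ users are present just before they leave. So $a_A$ has slope $f(q_0)$, and $d_A$ has slope $f(q_0)-G-\sum_{h\le H}\varphi(L-h)\,d\xi_h/dX_A$. By \eqref{eq:deriv}, $d\xi_h/dX_A$ is $\alpha+\Os(\alpha^2)$ if $\Xi_h<X_{[h]}$, and it is $0$ if $\Xi_h>X_{[h]}$. Therefore
\[
\frac{dc_A}{dX_A}=\alpha^2\Big(n+1-\#\{h\le H:\Xi_h<X_{[h]}\}\Big)+\Os(\alpha^3).
\]
The users $h\le H$ are $n+2$ monitors, for whom $X_{[h]}=0$, and $n$ escorts. By \eqref{eq:monitor}, the derivative is negative for $u_A<\Theta-M-\Os(2^{-N})$ and positive for $u_A>\Theta-M+\Os(2^{-N})$. Since $u_A\in[-\Omega,0]$ and $\Theta-M\ge-\Omega$, the lemma follows.
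\end{proof}

\subsection{The choosers}

Number the deciders $i=1,\dots,2n$ in order of play. A chooser keeps the parameters $w,\theta,\omega,r,\lambda,\ell$ of his player, now indexed by $i$. For a spacer these parameters are zero. For a chooser define
\[
g_i(u)=\min\{u,\theta_i\},\qquad P_i(u)=(\ell_i+2)u-(u-\theta_i)^++K\dist(u,[0,\omega_i]).
\]
For a spacer define $g_i(u)=0$ and $P_i(u)=K|u|$. In both cases let $v_i(u)=u-2g_i(u)$. Then $M=\sum_ig_i(u_i)$.

From now on we consider only histories and actions with $|u_i|\le2\Omega$. By Lemma \ref{lem:walls}, equilibrium play stays in this range. At a history for decider $i$, or after all deciders when $i=2n+1$, let
\[
V_i=\sum_{l\ge i}v_l(u_l)-2(\Theta-M)^+,
\]
evaluated along the equilibrium continuation.

Apply \eqref{eq:expand} with $\rho=O(\alpha^3)$. The terms $X_i^2$ and $E_i$ vary by $\Os(\alpha^5)=\alpha\eta\,\Os(2^{-N})$. Now use \eqref{eq:overlap}, \eqref{eq:escort} and Lemma \ref{lem:pair}. Up to an error $\Os(2^{-N})$ and a term fixed by the history, $c_i/(\alpha\eta)$ equals
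\[
\ell_iu_i+K\dist(u_i,[0,\omega_i])+(u_i-\theta_i)^+-\sum_{l>i}u_l+2(M-\Theta)^+,
\]
where the third term is absent for a spacer. Writing $(M-\Theta)^+=M-\Theta+(\Theta-M)^+$, we get
\begin{equation}\label{eq:reduced}
\frac{c_i}{\alpha\eta}=P_i(u_i)-V_{i+1}+(\text{a term fixed by the history})+(\text{error}).
\end{equation}
The error is $\Os(2^{-N})$. Since $N\ge m^3$, it is at most $\varepsilon:=13^{-2n}$ in absolute value.

The \emph{bit} of an action $u$ is a value $y\in\{0,1\}$ that minimizes $\Delta=|u-y\omega_i|$, with $y=0$ for a spacer. We have
\begin{equation}\label{eq:wells}
P_i(u)\ge-\lambda_iy+\Delta/3,\qquad|v_i(u)-r_iy|\le\Delta,\qquad|g_i(u)-\theta_iy|\le\Delta,
\end{equation}
with equality when $\Delta=0$. The last two bounds hold because $v_i$ and $g_i$ are $1$-Lipschitz. The first is immediate for a spacer and outside $[0,\omega_i]$. On $[0,\omega_i]$, the function $P_i$ is the minimum of a line through $(0,0)$ with slope in $[0.49,0.51]$ and a line through $(\omega_i,-\lambda_i)$ with slope in $[-0.51,-0.49]$. The line through the nearer endpoint satisfies the bound. The other line is at least $0.245\,\omega_i-\Lambda\ge\Lambda+\omega_i/6$, so it satisfies the bound too.

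The next lemma shows that no decider can gain much by steering his successors, even away from the equilibrium path. Define the shortfall
\[
S_i=\Big(\Theta-\sum_{l<i}g_l(u_l)-\sum_{l\ge i}\theta_l\Big)^+,
\]
and let $\Lambda_i=17^{2n+1-i}\Lambda$. Note that $S_{i+1}\ge S_i$, with equality when $u_i=\omega_i$.

\begin{lemma}\label{lem:coarse}
At every history under consideration, $|V_i+2S_i|\le\Lambda_i$. The equilibrium action of decider $i$ has $\Delta\le\Lambda_1$ and $S_{i+1}-S_i\le\Lambda_1$.
\end{lemma}
\begin{proof}
We have $V_{2n+1}=-2S_{2n+1}$. Assume the bound for $i+1$, and compare the equilibrium action with $\omega_i$. By \eqref{eq:reduced} and \eqref{eq:wells},
\[
-\Lambda+\Delta/3+2S_{i+1}-\Lambda_{i+1}\le\Lambda+2S_i+\Lambda_{i+1}+2\varepsilon .
\]
Hence $\Delta/3+2(S_{i+1}-S_i)\le5\Lambda_{i+1}$, which gives the second assertion. Since $V_i=v_i(u_i)+V_{i+1}$, we also get
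\[
|V_i+2S_i|\le\Lambda+\Delta+\Lambda_{i+1}+2(S_{i+1}-S_i)\le17\Lambda_{i+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sim}]
Call a history \emph{clean} if every decider in it has $\Delta\le\Lambda_1$ and the choosers' bits form a legal play of the covering game.

Recall that $\Lambda_1=B/(100n)$. If all earlier deciders have $\Delta\le\Lambda_1$, then $\sum_{l<i}g_l(u_l)$ is within $B/100$ of $B\sum_{l<i}w_ly_l$. As $\Theta=B(W-\frac12)$, we then have $S_i=0$ if the bits are legal, and $S_i\ge B/4$ if they are not. By Lemma \ref{lem:coarse}, the equilibrium action at a clean history therefore leads to a clean history. So does the action $y\omega_i$ for any legal bit $y$.

At a clean history let $V_i^*$ be the value of $\sum_{l\ge i}r_ly_l$ when the covering game is continued in equilibrium. Put $\varepsilon_i=13^{2n+1-i}\varepsilon\le1$. We show by backward induction that $|V_i-V_i^*|\le\varepsilon_i$, and that decider $i$ chooses the equilibrium bit of the covering game with $\Delta\le\varepsilon_i$.

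For $i=2n+1$ both values are zero. For $i\le2n$, let $y$ be the bit of the equilibrium action, and let $y^*$ be the equilibrium bit of the covering game ($y^*=0$ for a spacer). Let $R\ge0$ be the payoff lost in the covering game by choosing $y$ in place of $y^*$. Compare the equilibrium action with $y^*\omega_i$. By \eqref{eq:reduced}, \eqref{eq:wells} and the induction hypothesis,
\[
R+\Delta/3\le2\varepsilon_{i+1}+2\varepsilon\le4\varepsilon_{i+1}<\tfrac12 .
\]
If $y\ne y^*$ then $R\ge\frac12$. Hence $y=y^*$ and $\Delta\le12\varepsilon_{i+1}$. It follows that $|V_i-V_i^*|\le\Delta+\varepsilon_{i+1}\le\varepsilon_i$, which completes the induction.

The initial history is clean, so $|u_1-y_1\omega_1|\le1$, where $y_1$ is the choice of player $1$. Let $\bar a$ be the arrival time of chooser $1$ when $s=0$ and $u_1=0$. By \eqref{eq:clock}, his equilibrium arrival time is
\[
\bar a+s+\eta u_1\big(1+\Os(\alpha)\big),
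\]
and $0<s\le2^{-N}\eta$. Since $\omega_1\ge B$, the proposition holds with $a^-=\bar a+2\eta$ and $a^+=\bar a+3\eta$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The difficulty of backward induction observed in \cite{RHV} belongs to the problem itself. Unless $\mathrm P=\mathrm{PSPACE}$, no algorithm evaluates subgame perfect strategies in time polynomial in the input length and the number of bits of accuracy. The lower bound applies directly to any extension that contains this game, such as user-specific convex costs, unequal demands or networks. It can also be read as a statement about equilibrium play in a system that starts with given traffic on the road.

Three features of the construction limit its scope. First, the wall users and markers do not optimize, and we do not know whether the equilibrium path from an empty system is equally hard to compute. Second, the thresholds $a^-$ and $a^+$ are exponentially close, so efficient approximation to a coarse accuracy is not ruled out. Third, the load $\alpha(N-1)$ is exponentially small. Light traffic alone therefore does not make exact computation easy, but our error estimates do not cover a fixed positive load.

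We have not proved a matching upper bound, and our results do not concern the simultaneous version of the game.

\end{document}
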